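# The Cost of Beating Factor 2 for the k-Center Problem in Graphs, with Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected unweighted graph with $n$ vertices, $m$ edges and optimal $k$-center radius $R$. For every fixed $\delta\in(0,1]$ we find $k$ centers of radius at most $(2-\varepsilon)R+1$ in deterministic $O(kmn^{\delta})$ time, where $\varepsilon=2^{-O(k^2/\delta)}$. Earlier algorithms with a factor below 2 had an exponent linear in $k$.

For a fixed $\varepsilon\le 1/64$, independent of $k$, a randomized version gives the same guarantee in $m\,n^{O(k/\log^{1/3}(1/\varepsilon))}\log^2 n$ time. Conversely, assuming the Strong Exponential Time Hypothesis, the exponent must be at least $k/(1+\log(1/\varepsilon))$ whenever this quantity exceeds 1. Under that hypothesis, the exponent paid per center for large $k$ is therefore $(\log(1/\varepsilon))^{-\Theta(1)}$. It was previously known only to lie between order $\varepsilon^2$ and 1.

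## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and positive edge lengths, the largest of which is $W$. Let $d$ denote shortest path distance. The *radius* of a set $S\subseteq V$ is $\max_{v\in V}d(v,S)$. The $k$-center problem asks for a set of at most $k$ vertices whose radius has the least possible value, $R$. An $(\alpha,\beta)$-*approximation* returns at most $k$ vertices of radius at most $\alpha R+\beta$.

Hochbaum and Shmoys [HS] and Gonzalez [G] obtained the factor 2, and no smaller factor can be guaranteed in polynomial time unless $P=NP$ [HN]. Even for fixed $k$, a smaller factor requires $n^{k-o(1)}$ time under the Strong Exponential Time Hypothesis, SETH ([PW], [ACLM]). These results come from the dominating set problem, where the question is whether the radius is 1 or 2. They leave open what happens when an additive error of one edge is allowed, and so say nothing about graphs of large radius.

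Jin, Kirkpatrick, Vassilevska Williams and Wein [JKVW] took up this question for unweighted graphs, and theirs is the closest earlier work. They gave a $(2-\frac1{2k-1},\,1-\frac1{2k-1})$-approximation running in about $mn+n^{k/2+1}$ time, and a faster algorithm for $k=2$. For a factor $2-\varepsilon$ with $\varepsilon$ independent of $k$, their algorithms save only a constant in the exponent $k$. They also proved that, under SETH, a factor below $3/2$ requires $n^{k-o(1)}$ time, and the factor $2-\frac1{2t-1}$ requires $n^{k/t^2-1-o(1)}$ time. For $k=1$, Cairo, Grossi and Rizzi [CGR] had shown that a factor below 2 can be had in $O(mn^\delta)$ time.

Two questions remain. Can the factor 2 be beaten for every $k$ in time comparable to that of the classical heuristics? And for fixed $\varepsilon$, can one do substantially better than trying all sets of $k$ vertices? We answer both affirmatively, and give a lower bound of the same shape as our upper bound. Logarithms are to base 2.

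1. For fixed $\delta\in(0,1]$ there is a deterministic $(2-\varepsilon,W)$-approximation running in $O(kmn^\delta)$ time, with $\varepsilon=2^{-O(k^2/\delta)}$ (Corollary 1).
2. For fixed $\varepsilon\le1/64$ there is a randomized $(2-\varepsilon,W)$-approximation running in $m\,n^{O(k/\log^{1/3}(1/\varepsilon))}\log^2n$ time (Corollary 2).
3. Under SETH, for integers $k>s\ge1$, any factor below $2-2^{-s}$ with constant additive error requires $m^{k/s-o(1)}$ time on unweighted graphs (Theorem 2). In particular, the $\varepsilon$ in the first result must be exponentially small in $k$ (Corollary 3).

The heuristic of [HS] repeatedly selects an uncovered vertex. Each selection lies in the ball of a new optimal center, but possibly on its boundary. Our approach is to replace that vertex by a short list of candidates, one of which lies well inside a new optimal ball.

We use the convention $d(v,\emptyset)=\infty$. A *sweep* is one run of Dijkstra's algorithm, from one source or from several, and takes $O(m\log n)$ time.

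## 2. Levels and bunches

We begin with a standard structure due to Thorup and Zwick [TZ]; see [RTZ] for deterministic constructions. Fix an integer $h\ge1$. Given sets
$$V=A_0\supseteq A_1\supseteq\dots\supseteq A_h=\emptyset ,$$
the *bunch* of a vertex $w$ is
$$B(w)=\bigcup_{i=0}^{h-1}\{a\in A_i : d(w,a)<d(w,A_{i+1})\}.$$
Put $q=\lceil n^{1/h}(1+\ln n)\rceil$ and $b=hq$.

**LEMMA 1.** *In $O(bm\log n)$ time one can compute sets $A_i$, together with all distances $d(v,A_i)$, such that every bunch has at most $b$ vertices.*

**PROOF.** Suppose that $A_i$ has been constructed. If $|A_i|\le q$, put $A_{i+1}=\emptyset$. Otherwise find for each vertex a list of $q$ nearest members of $A_i$. This takes $O(qm\log n)$ time, using a run of Dijkstra's algorithm in which each vertex is settled by $q$ distinct sources.

Choose $A_{i+1}\subseteq A_i$ greedily so that it meets all $n$ lists. Each choice meets at least a fraction $q/|A_i|$ of the remaining lists. Hence
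$$|A_{i+1}|\le (|A_i|/q)\ln n+1\le |A_i|\,n^{-1/h}.$$
It follows that $|A_{h-1}|\le n^{1/h}\le q$, and so $A_h=\emptyset$.

If $A_{i+1}\neq\emptyset$, every member of $A_i$ that is strictly closer to $w$ than $A_{i+1}$ is on the list of $w$. If $A_{i+1}=\emptyset$, then $|A_i|\le q$. Thus each level contributes at most $q$ vertices to $B(w)$. ∎

## 3. Probes

In this section lengths are scaled so that the target radius is 1. Put
$$\theta=\frac1{4\cdot3^h}.$$
The key fact is that near every vertex there is another whose bunch reaches into the interior of *every* unit ball containing it. The proof localizes the level-by-level argument used in [CGR] for a single center.

**LEMMA 2.** *Let $u\in V$ and $0<t\le1/2$, and suppose that $W\le2\theta t$. With at most $h$ sweeps one can find a vertex $w$, and its bunch, such that*

(a) $d(u,w)\le t$, *and*

(b) *for every vertex $c$ with $d(w,c)\le1$, some $a\in B(w)$ satisfies $d(a,c)\le1-2\theta t$.*

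**PROOF.** Put $x_i=3^{i-h}t$ for $0\le i\le h$. We maintain a vertex $w$ and an index $i\ge1$ with $d(w,A_i)>x_i$. Initially $w=u$ and $i=h$.

If some vertex $v$ satisfies $d(w,v)\le2x_{i-1}$ and $d(v,A_{i-1})>x_{i-1}$, replace $(w,i)$ by $(v,i-1)$ and repeat. Otherwise stop. Since $A_0=V$, we stop at $i=1$ at the latest. Each test takes one sweep, and the last sweep also gives $B(w)$. The total distance moved is at most $2t(\frac13+\frac19+\cdots)=t$, which proves (a).

Let $i$ be the final index, write $x=x_{i-1}$, and suppose that $d(w,c)\le1$. On a shortest path from $w$ to $c$, let $v$ be the last vertex within distance $2x$ of $w$. Because the procedure stopped, some $a\in A_{i-1}$ has $d(v,a)\le x$. Then
$$d(w,a)\le3x=x_i<d(w,A_i),$$
so $a\in B(w)$.

If $v=c$, then $d(a,c)\le x\le1/6\le1-2\theta t$. Otherwise $d(w,v)>2x-W$. Since $x\ge x_0=4\theta t$, we get
$$d(a,c)\le x+1-(2x-W)=1-x+W\le1-2\theta t. \qquad ∎$$

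We denote this vertex $w$ by $\mathrm{Probe}(u,t)$.

## 4. The algorithm

Suppose that a probe of range $t$ has given us an approximation to an optimal center $c$. A later probe of range $\theta t$, started at an uncovered vertex, cannot land in the unit ball of $c$. Shrinking the range after each center therefore finds all $k$ centers, but makes $\varepsilon$ depend on $k$.

To remove this dependence, we try to collect a whole batch of centers at one range. This can fail only if almost all uncovered vertices are close to the optimal centers already represented in the batch. In that case we guess those few centers exactly. The uncovered set then shrinks by a factor $n^{1/h}$, so this happens at most $h$ times.

The parameters are
$$\mu=\lceil k/h^2\rceil,\qquad T=\min(k,h^2),\qquad t_p=\tfrac12\theta^{p-1},\qquad \eta=t_{T+1},\qquad \sigma=\lceil3n^{1/h}\ln n\rceil .$$
In the procedure below, $Z$ is the list of permanent centers and $Y$ is the current batch. Lists may contain repetitions, and $+$ denotes concatenation. The index $p$ determines the range, and $j$ counts the batches guessed exactly.

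**Algorithm Search.** INPUT: a graph $G$ with $W\le\eta$, and the sets of Lemma 1. The initial call is Search$(\emptyset,\emptyset,1,0)$.

OUTPUT: at most $k$ vertices of radius at most $2-\eta$, or failure if all calls return.

```
procedure Search(Z, Y, p, j)
begin
  if |Y| = μ then                                {the batch is full}
    begin  Z := Z + Y;  Y := ∅;  p := p + 1  end
  U := {v ∈ V : d(v, Z) > 2 − η}
  if U = ∅ then output Z and halt
  if |Z| + |Y| < k then                          {extension}
    repeat σ times
      begin
        choose u ∈ U uniformly at random
        w := Probe(u, t_p)
        for all a ∈ B(w) do Search(Z, Y + a, p, j)
      end
  if Y ≠ ∅ and j < h then                        {replacement}
    for all lists Y′ of |Y| vertices do Search(Z + Y′, ∅, p, j + 1)
end
```

We always have $(p-1)\mu\le|Z|\le k$, and $k/\mu\le T$. Thus $p\le T+1$, so $t_p\ge\eta$. At an extension $|Z|<k$, so $p\le T$. There $W\le\eta\le2t_{p+1}=2\theta t_p$, and Lemma 2 applies.

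**LEMMA 3.** *If $R\le1$ and $W\le\eta$, then Search succeeds with probability at least $1-k/n^3$. If also $k\le h^2$, it succeeds however the vertices $u\in U$ are chosen.*

**PROOF.** Let $C^*$ be an optimal set of centers. Say that a call is *faithful* if there is an injection $\pi$ from the entries of $Z+Y$ to $C^*$ such that

(i) $d(z,\pi(z))\le1-2t_p$ for every entry $z$ of $Z$;

(ii) $d(y,\pi(y))\le1-2t_{p+1}$ for every entry $y$ of $Y$;

(iii) $j=0$, or fewer than $n^{1-j/h}$ vertices are farther than $2-\eta$ from $Z$.

The initial call is faithful, and moving a full batch into $Z$ preserves the three conditions. Consider a faithful call after that step, and suppose that $U\ne\emptyset$. By (iii), $j<h$. We show that it makes another faithful call, except with probability at most $n^{-3}$.

First, every $u\in U$ is farther than $1+t_p$ from $\pi(Z)$. Otherwise (i) would give
$$d(u,Z)\le(1+t_p)+(1-2t_p)=2-t_p\le2-\eta .$$
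Call $u\in U$ *useful* if it is also farther than $1+t_p$ from $\pi(Y)$.

*Case 1: at least $n^{-1/h}|U|$ vertices are useful.* A useful vertex is within distance 1 of a member of $C^*$, and that member is outside the image of $\pi$. Hence $|Z|+|Y|<k$, and the extension is executed. It selects a useful $u$ except with probability at most $(1-n^{-1/h})^\sigma\le n^{-3}$.

For such a $u$, let $w=\mathrm{Probe}(u,t_p)$, and choose $c\in C^*$ with $d(w,c)\le1$. By Lemma 2(a), $d(u,c)\le1+t_p$, so $c$ is outside the image of $\pi$. By Lemma 2(b), some $a\in B(w)$ has $d(a,c)\le1-2t_{p+1}$. The call that appends $a$ is faithful, with $\pi(a)=c$.

*Case 2: fewer than $n^{-1/h}|U|$ vertices are useful.* Then $Y\neq\emptyset$, and the replacement is executed. Consider the call with $Y'=\pi(Y)$, and map each new entry to itself. Conditions (i) and (ii) hold. Every vertex of $U$ that is not useful is within distance $1+t_p\le3/2\le2-\eta$ of $Y'$. Thus fewer than $n^{-1/h}|U|\le n^{1-(j+1)/h}$ vertices remain uncovered, which gives (iii).

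A chain of calls contains at most $k$ extensions and at most $h$ replacements. Therefore, except with probability $k/n^3$, a faithful call with $U=\emptyset$ is reached, unless the algorithm has already halted with a valid output.

If $k\le h^2$, then $\mu=1$. In that case $Y$ is empty whenever $U$ is computed, so every vertex of $U$ is useful in a faithful call. ∎

**LEMMA 4.** *Search runs in $O\big((2\sigma b)^k\,n^{k/h}\,m\log n\big)$ time.*

**PROOF.** Classify the calls by the sequence of extensions and replacements leading to them. Each replacement immediately follows an extension, so there are at most $2^i$ sequences with $i$ extensions.

An extension makes at most $\sigma b$ calls. A replacement makes at most $n^{\mu-1}$ calls, and a sequence contains at most $h$ replacements. Since $h(\mu-1)<k/h$, at most $(2\sigma b)^i n^{k/h}$ calls are reached through exactly $i$ extensions.

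Such a call has $|Z|+|Y|=i\le k$. It uses one sweep to find $U$. If $i<k$, it uses at most $\sigma h\le\sigma b$ further sweeps for probes, and if $i=k$ it uses none. Summing over $i$ proves the bound. ∎

**THEOREM 1.** *For all integers $k,h\ge1$ there is a $(2-\varepsilon,W)$-approximation for the $k$-center problem in connected undirected graphs, with*
$$\varepsilon=2^{-6h\min(k,h^2)} .$$
*It runs in $O\big((Ch\log^2n)^k\,n^{3k/h}\,m\log^2n\big)$ time, where $C$ is an absolute constant. It is correct with probability at least $1-1/n$, and it is deterministic if $k\le h^2$. If $n\le2^{h\min(k,h^2)}$, it runs in $O(km\log n)$ time.*

**PROOF.** We may assume that $k<n$. We prove the guarantee with $\varepsilon'=\eta/2=\theta^T/4$, which satisfies $\varepsilon\le\varepsilon'\le2^{-hT}$.

Use $k$ sweeps to run the farthest point heuristic [G]. It gives a solution of radius $r$, where $R\le r\le2R$. If $\varepsilon'r\le W$, return that solution, since
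$$r\le2R\le(2-\varepsilon')R+W .$$
As $r\le nW$, this case includes every instance with $n\le1/\varepsilon'$. This proves the last assertion.

Now suppose that $W<\varepsilon'r$, so that $n>1/\varepsilon'\ge48$. For $\rho\in[r/2,r]$, *testing* $\rho$ means running Search with all lengths divided by $\rho$. This is allowed because $W/\rho<\eta$. A successful test gives radius at most $(2-\eta)\rho$. By Lemma 3, a test with $\rho\ge R$ fails with probability at most $n^{-2}$.

Test $r$, and then bisect the interval $[r/2,r]$. A success at the midpoint lowers the upper end, and a failure raises the lower end. Stop when the interval has length at most $\eta r/8$. This takes at most $3+\log n\le n$ tests, so with probability at least $1-1/n$ no test with $\rho\ge R$ fails.

In that event the lower end is always at most $R$, and the upper end has been tested successfully. The final upper end is at most $R+\eta r/8\le(1+\eta/4)R$. Its solution has radius at most
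$$(2-\eta)(1+\eta/4)R\le(2-\varepsilon')R .$$
The time bound follows from Lemmas 1 and 4, because $\sigma b=O(hn^{2/h}\log^2n)$. If $k\le h^2$, Lemma 3 lets us choose each $u$ deterministically. ∎

**COROLLARY 1.** *Fix $\delta\in(0,1]$. With $k$ part of the input, there is a deterministic $(2-2^{-O(k^2/\delta)},W)$-approximation running in $O(kmn^\delta)$ time.*

**PROOF.** Take $h=\lceil4k/\delta\rceil$, so that $k\le h^2$ and $n^{3k/h}\le n^{3\delta/4}$. By the last assertion of Theorem 1, we may assume that $\log n>hk$. Then $h\le\log n$ and $k\le\sqrt{\log n}$. Consequently
$$(Ch\log^2n)^k\log^2n=2^{O(\sqrt{\log n}\,\log\log n)}=O(n^{\delta/4}). \qquad ∎$$

**COROLLARY 2.** *Fix $0<\varepsilon\le1/64$, and let $h=\lfloor(\frac16\log\frac1\varepsilon)^{1/3}\rfloor$. With $k$ part of the input, there is a randomized $(2-\varepsilon,W)$-approximation running in $O(mn^{4k/h}\log^2n)$ time.*

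**PROOF.** We have $2^{-6h^3}\ge\varepsilon$. Also $Ch\log^2n\le n^{1/h}$ once $n$ exceeds a constant that depends only on $\varepsilon$. Smaller instances are solved by enumeration. ∎

## 5. Complexity results

SETH [IP] asserts that for every $\gamma>0$ there is a clause width for which satisfiability of formulas on $\nu$ variables cannot be decided in $O(2^{(1-\gamma)\nu})$ time. As usual, we take it to cover randomized algorithms.

**THEOREM 2.** *Assume SETH. Fix integers $k>s\ge1$ and constants $1\le\alpha<2-2^{-s}$, $\beta\ge0$ and $\delta>0$. No $(\alpha,\beta)$-approximation for the $k$-center problem in connected unweighted graphs runs in $O(m^{k/s-\delta})$ time.*

The case $s=1$, and the plan of reducing from set cover with a gap, are from [JKVW]. The difficulty is that long paths are needed to overcome the additive error, and their interior vertices must also be covered. We resolve it with a graph in which every vertex is within the target radius of all the relevant candidates, but is appreciably closer to at most $s$ of them.

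### The set cover instance

We use the variable splitting of [PW] and a version of Lin's gap construction [L]. Let $\varphi$ be a formula of bounded clause width on $\nu$ variables, and put $g=sk$. By padding, assume that $k$ divides $\nu$ and that $\nu\ge g^2$.

Split the variables into $k$ equal blocks. A *candidate* is an assignment to one block. There are $kN$ candidates, where $N=2^{\nu/k}$.

An *element* is a pair $e=(J,f)$, where $J$ is a set of $g^2$ variables and $f$ maps $\{0,1\}^J$ to the clauses of $\varphi$. A candidate $c$ *covers* $e$ if there is a $\tau\in\{0,1\}^J$, agreeing with $c$ on their common variables, such that $c$ makes a literal of $f(\tau)$ true. We add one further element $e_0$, covered by every candidate. The number of elements is polynomial in $\nu$.

**LEMMA 5.** *If $\varphi$ is satisfiable, some $k$ candidates cover all elements. Otherwise no set of at most $g$ candidates does.*

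**PROOF.** Take the $k$ blocks of a satisfying assignment. Given $(J,f)$, let $\tau$ be the restriction of the assignment to $J$. One of the blocks satisfies $f(\tau)$, and so covers $(J,f)$.

Now suppose that $\varphi$ is unsatisfiable, and let $X$ be a set of at most $g$ candidates. Choose $J$ to contain, for every two members of $X$ on the same block, a variable on which they differ. For each $\tau\in\{0,1\}^J$, at most one member of $X$ per block agrees with $\tau$. These members extend to a full assignment, which falsifies some clause. Let $f(\tau)$ be that clause. No member of $X$ covers $(J,f)$. ∎

### The gadget

Let $\Delta$ be a positive integer, and put
$$D=2^s\Delta,\qquad H=D-\Delta .$$
Let $\lambda_1=1$, and let $\lambda_l=2^{l-2}$ for $l\ge2$. These weights are nondecreasing, and
$$\lambda_1+\dots+\lambda_i=2^{i-1}=\lambda_{i+1}\qquad(i\ge1).$$
In particular, when $i\ge2$, each of the first $i$ weights is at most the sum of the other $i-1$.

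Let $F$ be a nonempty set of candidates, and let $z$ be a vector of nonnegative integers indexed by $F$. A *certificate* for $z$ is a list $c_1,\dots,c_i$ of distinct members of $F$ that contains the support of $z$ and satisfies
$$\sum_{l=1}^i\lambda_l\,\big(z(c_l)+\Delta\big)\le D. \tag{$*$}$$
Inequality $(*)$ survives lowering coordinates and deleting entries of the list. A certificate for a nonzero vector has length at most $s$, because $(*)$ then gives $2^{i-1}\Delta<2^s\Delta$.

The vertices of the graph $\Gamma(F)$ are the vectors that have a certificate. Two distinct vectors are adjacent if they have a common certificate and differ by at most 1 in every coordinate. We also attach a path of $\Delta$ edges to the zero vector, and call its far end the *tip*. For constant $s$ and $\Delta$, this graph has $O(|F|^s)$ vertices and edges.

For $c\in F$, the *corner* $\hat c$ is the vector with value $H$ at $c$ and 0 elsewhere. By $(*)$, no coordinate exceeds $H$, and $\hat c$ is the only vector in $\Gamma(F)$ with value $H$ at $c$.

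**LEMMA 6.** *Every vertex of $\Gamma(F)$ is within distance $D$ of every corner.*

**PROOF.** Fix $c\in F$. An *ascent* raises coordinate $c$ by 1 and lowers every other positive coordinate by 1.

Suppose first that $0<z(c)<H$, and take a certificate listing exactly the support of $z$. If it has at least two entries, the weight of $c$ is at most the sum of the other weights. An ascent therefore does not increase the left side of $(*)$. If $c$ is the only entry, $(*)$ is preserved because $z(c)+1\le H$. In both cases the ascent is an edge. Repeating it reaches $\hat c$ in $H-z(c)$ steps.

The list consisting of $c$ alone shows likewise that the zero vector reaches $\hat c$ in $H$ steps. Hence every vertex of the attached path reaches $\hat c$ in at most $\Delta+H=D$ steps.

It remains to treat a nonzero $z$ with $z(c)=0$. Lower all positive coordinates by 1, and do this $\Delta$ times or until the zero vector is reached. Each step is an edge. Let $y$ be the resulting vector. If $y=0$, we are done.

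Otherwise list the support of $y$ as $c_1,\dots,c_i$, in the order of a certificate for $z$. On these coordinates $z=y+\Delta$, so
$$\sum_{l=1}^i\lambda_l\big(y(c_l)+\Delta\big)\le D-2^{i-1}\Delta=D-\lambda_{i+1}\Delta .$$
Thus $c_1,\dots,c_i,c$ is a certificate for $y$. An ascent leaves its sum unchanged, and so is an edge. A further $H-1$ ascents reach $\hat c$. The total number of steps is $\Delta+H=D$. ∎

### The reduction

**PROOF OF THEOREM 2.** Since $2D-\Delta=(2-2^{-s})D$, we can fix a constant $\Delta$ with
$$\alpha D+\beta<2D-\Delta .$$
Let $F_e$ be the set of candidates covering element $e$. If some $F_e$ is empty, then $\varphi$ is unsatisfiable by Lemma 5. Otherwise take a copy $\Gamma_e$ of $\Gamma(F_e)$ for each $e$. For each candidate $c$, identify all copies of the corner $\hat c$. Call the resulting graph $G$.

Each $\Gamma_e$ is connected and contains a corner, and $\Gamma_{e_0}$ contains all corners. Hence $G$ is connected. It has at most $N^s\nu^{O(1)}$ edges and can be built in $N^s\nu^{O(1)}$ time.

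Suppose that $\varphi$ is satisfiable. Take the corners of the $k$ candidates given by Lemma 5. Every $\Gamma_e$ contains one of them, so $R\le D$ by Lemma 6.

Conversely, suppose that a set $S$ of at most $k$ vertices has radius less than $2D-\Delta$. For a vertex $v$ of $G$, let $z_v$ be its vector, extended by zeros to all candidates. On the attached paths put $z_v=0$. Each coordinate of $z_v$ changes by at most 1 along an edge of $G$.

For $v\in S$, define a set $X_v$ of at most $s$ candidates. If $z_v\neq0$, let $X_v$ be its support. If $z_v=0$, then $v$ lies in just one $\Gamma_e$, and we let $X_v$ consist of one member of that $F_e$. We claim that the union of the sets $X_v$ covers every element $e$.

Choose $v\in S$ at distance less than $2D-\Delta$ from the tip of $\Gamma_e$. If $v$ belongs to $\Gamma_e$, then $X_v$ is a nonempty subset of $F_e$, as required.

Otherwise a shortest path from $v$ to that tip passes through a corner $\hat c$ with $c\in F_e$, and afterwards through the zero vector of $\Gamma_e$. Along the way, coordinate $c$ goes from $z_v(c)$ to $H$ and then to 0. The path therefore has length at least
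$$\big(H-z_v(c)\big)+H+\Delta=2D-\Delta-z_v(c).$$
Hence $z_v(c)>0$, so $c\in X_v\cap F_e$. This proves the claim. Thus at most $sk=g$ candidates cover all elements, and $\varphi$ is satisfiable by Lemma 5.

It follows that $\varphi$ is satisfiable exactly when an $(\alpha,\beta)$-approximation returns a set of radius less than $2D-\Delta$. That radius is computed by breadth-first search. An $O(m^{k/s-\delta})$ algorithm would therefore decide satisfiability in time
$$\big(N^s+N^{k-s\delta}\big)\nu^{O(1)} .$$
Since $s<k$ and $N^k=2^\nu$, this is $O(2^{(1-\gamma)\nu})$ for some $\gamma>0$ independent of the clause width. This contradicts SETH. ∎

**COROLLARY 3.** *Assume SETH, and consider connected unweighted graphs and any constant additive error.*

(a) *For fixed $0<\varepsilon<1$ and $k>1+\log(1/\varepsilon)$, the factor $2-\varepsilon$ cannot be achieved in $O(m^a)$ time with $a<k/(1+\log(1/\varepsilon))$.*

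(b) *If $k>a\ge1$ are integers and the factor $2-\varepsilon$ can be achieved in $O(m^a)$ time, then $\varepsilon\le2^{-\lfloor k/(a+1)\rfloor}$.*

**PROOF.** Apply Theorem 2 with $s=1+\lfloor\log(1/\varepsilon)\rfloor$ for (a), and with $s=\lfloor k/(a+1)\rfloor$ for (b). ∎

## 6. Summary

Once an error of one edge is allowed, the factor 2 can be improved for every $k$ in $O(kmn^\delta)$ time. The improvement is small, and it takes effect only when the radius is large compared with the edge lengths. Under SETH it has to be exponentially small in $k$.

The algorithm and the lower bound both rest on the fact that the interior vertices of shortest paths must themselves be covered. The algorithm uses this to move its probe, and the lower bound pays for it with vertices that record several candidates at once.

Two polynomial gaps remain. For fixed $\varepsilon$ and large $k$, the exponent per center lies between orders $1/\log(1/\varepsilon)$ and $1/\log^{1/3}(1/\varepsilon)$. For a fixed polynomial running time of exponent greater than 1, the best $\varepsilon$ lies between $2^{-O(k^2)}$ and $2^{-\Omega(k)}$. In each case the hardness bound assumes SETH, and we have not determined which end is correct.
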